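# THE CONVERGENCE RATE OF THE ANALYTIC CENTER CUTTING HYPERPLANE METHOD FOR MONOTONE MULTIVALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the analytic center cutting hyperplane method, with central cuts and without deletion of cuts, for variational inequalities with a bounded monotone multivalued mapping on a polytope given by $p$ inequalities. Once $K$ exceeds a fixed polynomial in $p$, a weighted average of the first $K$ centers has relative gap at most $\exp(-c\log^2K)$, where $c>0$ is an absolute constant. Hence $\mathrm{poly}(p)+\exp(O(\sqrt{\log(1/\varepsilon)}))$ iterations give relative gap $\varepsilon$, whereas earlier estimates for such methods are of order $\varepsilon^{-2}$. No continuity is required, and the centers may be approximate. Up to the value of $c$, the rate is optimal for this method in every dimension $n\ge3$, so the method is not polynomial. The underlying residual estimate fails for pseudomonotone mappings.

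*Mathematics Subject Classification.* 65K15, 90C25, 90C33, 90C51.

*Key words and phrases.* Multivalued variational inequalities, monotone mapping, interior proximal function, analytic center, cutting hyperplane method.

## 1. Introduction

Consider a bounded polyhedron
$$C:=\{x\in\mathbb R^n\mid Ax\le b\},$$
where $A$ has $p$ rows and $Ax<b$ is solvable. In particular $p>n$. For a mapping $F:C\to2^{\mathbb R^n}$ with nonempty values, the multivalued variational inequality (MVI) asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.$$
We assume that $F$ is bounded, and fix $V>0$ such that
$$\langle w,y-z\rangle\le V\quad\forall x,y,z\in C,\ w\in F(x).\tag{1.1}$$
For monotone $F$, the usual measure of accuracy is
$$\operatorname{gap}(x):=\sup\{\langle w,x-y\rangle\mid y\in C,\ w\in F(y)\}.$$

Anh and Kim [3] approached (MVI) with two devices: an interior proximal function built from the slacks of $C$, and a hyperplane separating the iterate from the solutions. Their next iterate is a Euclidean projection, which forgets the earlier hyperplanes and need not be interior. They give no rate. The two devices can be joined more closely by adding each hyperplane to the slacks that define the proximal function. With the logarithmic kernel, this is the classical analytic center cutting plane method [9, 12], which Goffin, Marcotte and Zhu [11] applied to variational inequalities.

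This method is observed to be much faster than its theory predicts (see [5, Section 7.5], [6]). For convex feasibility, Goffin, Luo and Ye [10] proved a bound of $n^2/\varepsilon^2$ iterations up to logarithms, and Altman and Kiwiel [1] treated minimization. Nesterov [14] obtained the order $\varepsilon^{-2}$ for a regularized variant. Nesterov and Vial [15] obtained it for a homogeneous variant applied to monotone variational inequalities. Bounds polynomial in $\log(1/\varepsilon)$ are known for other algorithms, such as the method of Atkinson and Vaidya [4], which deletes cuts, and ellipsoid methods [2, 13]. For the plain method on monotone problems we know of no published estimate better than a fixed power of $1/\varepsilon$.

We prove that its worst-case rate is $K^{-\Theta(\log K)}$.

* If $F$ is monotone and $K\ge\max\{K_0,p^{60}\}$, with $K_0$ an absolute constant, then the output after $K$ cuts has gap at most $V\exp(-\log^2K/5000)$ (Theorem 3.7).
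* For every $n\ge3$ and $K\ge100$, there is a monotone problem on a cube and a run in which every convex combination of the first $K$ centers has gap at least $V\exp(-200\log^2K)$ (Theorem 4.2).

The constants are large and we have not optimized them, so these results concern the asymptotic order. The first one cannot follow from an analysis of arbitrary cuts. For pseudomonotone mappings, the residual that it bounds can remain above $K^{-13}$ in dimension $O(\log K)$ (Proposition 4.3).

The comparison of the barrier with a determinant comes from [10, 14], and the passage from residuals to the gap comes from [13, 15]. The new element is that monotonicity is used to control the motion of the centers, in Lemmas 3.5 and 3.6. A covering argument and Gronwall's inequality then combine these two lemmas.

Section 2 describes the algorithm, and Section 3 proves its convergence rate. Section 4 shows that the rate is sharp. Section 5 gives applications.

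## 2. Monotonicity and algorithm

**Definition 2.1.** The mapping $F$ is *monotone* if $\langle w-w',x-x'\rangle\ge0$ for all $x,x'\in C$, $w\in F(x)$, $w'\in F(x')$. It is *pseudomonotone* if, for all such data, $\langle w',x-x'\rangle\ge0$ implies $\langle w,x-x'\rangle\ge0$.

We give the slacks of $C$ negative indices, $s_{-i}(x):=b_i-(Ax)_i$ for $i=1,\dots,p$. The cuts will be affine functions $s_0,s_1,\dots$. A sum over $j<k$ starts at $j=-p$, and logarithms are natural. Put
$$Q_k:=\{x\mid s_j(x)\ge0\ \ \forall j<k\},\qquad \Phi_k(x):=\sum_{j<k}\log s_j(x).$$
The *analytic center* of $Q_k$ is the maximizer of $\Phi_k$. We allow the standard primal-dual approximation of it (see [10, 12]).

**Definition 2.2.** A point $x^k\in\operatorname{int}Q_k$ is an *approximate center*, with multipliers $\pi_j^k>0$, if
$$\sum_{j<k}\pi_j^k\nabla s_j=0,\qquad \sum_{j<k}\big(\pi_j^ks_j(x^k)-1\big)^2\le\frac1{16}.\tag{2.1}$$

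The exact center satisfies (2.1) with $\pi_j^k=1/s_j(x^k)$.

**Algorithm 2.3.**

*Step 0:* Set $k:=0$ and find an approximate center $x^0$ of $Q_0=C$.

*Step 1:* Take any $w^k\in F(x^k)$. If $w^k=0$, stop: $x^k$ solves (MVI).

*Step 2: (Cutting hyperplane)* Set $s_k(x):=\langle w^k,x^k-x\rangle$.

*Step 3:* Find an approximate center $x^{k+1}$ of $Q_{k+1}$. Increase $k$ by one and return to Step 1.

Each cut passes through an interior point, so every $Q_k$ has nonempty interior. The output after $K$ cuts is
$$\bar x^K:=\sum_{j=0}^{K-1}\lambda_jx^j,\qquad \lambda_j:=\pi_j^K\Big/\sum_{i=0}^{K-1}\pi_i^K .$$
We associate with it the residuals
$$R_K:=\max_{x\in C}\sum_{j=0}^{K-1}\lambda_js_j(x),\qquad \Delta_K:=\max_{x\in C}\min_{0\le j<K}s_j(x).$$

To see the proximal form of the method, let $\varphi(t):=t-1-\log t\ge0$ and
$$D_k(x,y):=\sum_{j<k}\varphi\big(s_j(x)/s_j(y)\big).$$
For exact centers we have $\sum_{j<k}s_j(x)/s_j(x^k)=k+p$ for all $x$. Therefore
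$$D_k(x,x^k)=\Phi_k(x^k)-\Phi_k(x),\tag{2.2}$$
and Step 3 is the interior proximal step $x^{k+1}=\operatorname{argmin}\{-\log s_k(x)+D_k(x,x^k)\}$.

In this notation, monotonicity gives
$$s_i(x^j)+s_j(x^i)=\langle w^i-w^j,x^i-x^j\rangle\ge0\quad\forall i,j\ge0.\tag{2.3}$$
We also use a classical property of the centroid $z$ of a convex body $Q\subset\mathbb R^n$ (see [7]). If $s$ is affine and nonnegative on $Q$, then
$$s(z)\ge\frac1{n+1}\max_Qs.\tag{2.4}$$

## 3. Convergence of the algorithm

We consider a run with $K$ cuts and write $N:=K+p$. For $0\le m\le k\le K$, define
$$r_j:=s_j(x^{j+1}),\qquad \omega_l(k):=\max_{Q_k}s_l\quad(l<k),\qquad W(m,k):=\sum_{j=m}^{k-1}\pi_j^k,$$
$$P(m,k):=\Phi_m(x^m)-\Phi_m(x^k),\qquad E(m,k):=\sum_{j=m}^{k-1}\log\frac{s_j(x^k)}{r_j}.$$
Thus $E(m,k)$ measures how much the slacks of the cuts $m,\dots,k-1$ have grown since they were introduced. The proof compares a lower and an upper bound for this quantity. The first two lemmas hold for arbitrary nonzero vectors $w^j$.

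**Lemma 3.1.** *The following hold.*

i) *For all $x\in\mathbb R^n$, $\ \sum_{j<k}\pi_j^ks_j(x)=\sum_{j<k}\pi_j^ks_j(x^k)\le\frac54N$.*

ii) *For all $x\in Q_k$, $\ \sum_{j<k}s_j(x)/s_j(x^k)\le2N$.*

iii) *For $0\le j<K$,*
$$\sum_{l<j}\frac{\big(s_l(x^{j+1})-s_l(x^j)\big)^2}{s_l(x^j)\,s_l(x^{j+1})}\le4.$$

*Proof.* By (2.1), the sum in i) does not depend on $x$, and $\frac34\le\pi_j^ks_j(x^k)\le\frac54$. This proves i) and ii).

For iii), put $\rho_l:=s_l(x^{j+1})/s_l(x^j)$, $u_l:=\pi_l^js_l(x^j)$ and $u_l':=\pi_l^{j+1}s_l(x^{j+1})$. The sum to be bounded is $\beta:=\sum_{l<j}(\rho_l+1/\rho_l-2)$. Multiply the first equation of (2.1), at the indices $j$ and $j+1$, by $x^{j+1}-x^j$ and subtract. Since $s_j(x^j)=0$, we get
$$\sum_{l<j}\big[u_l(\rho_l-1)-u_l'(1-1/\rho_l)\big]=u_j'\le\tfrac54 .$$
Both $\rho_l$ and $1/\rho_l$ are at most $\beta+2$. Hence $\sum(\rho_l-1)^2$ and $\sum(1-1/\rho_l)^2$ are at most $\beta(\beta+2)\le(\beta+1)^2$. The Cauchy–Schwarz inequality and (2.1) now give $\beta\le\frac54+\frac12(\beta+1)$, so $\beta\le\frac72$. □

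**Lemma 3.2.** *For $0\le m\le k\le K$ and $x\in\operatorname{int}Q_m$,*
$$\Phi_m(x)-\Phi_m(x^k)\le\frac1{16}+\frac54(k-m)-\sum_{j=m}^{k-1}\pi_j^ks_j(x).\tag{3.1}$$
*Moreover,*
$$E(m,k)-\frac{k-m}{16}\le P(m,k)\le(k-m)(2+\log2N).\tag{3.2}$$

*Proof.* Let $u_j:=\pi_j^ks_j(x^k)$. By $\log t\le t-1$ and Lemma 3.1 i),
$$\begin{aligned}\Phi_m(x)-\Phi_m(x^k)&\le\sum_{l<m}\big(\pi_l^ks_l(x)-1-\log u_l\big)\\&=\sum_{l<m}\varphi(u_l)+\sum_{j=m}^{k-1}\big(u_j-\pi_j^ks_j(x)\big).\end{aligned}$$
Since $\varphi(u)\le(u-1)^2$ for $u\ge\frac34$, this proves (3.1).

Apply (3.1) with $(m,k,x)=(j,j,x^{j+1})$ and with $(m,k,x)=(j,j+1,x^j)$. This gives $-\frac1{16}\le P(j,j+1)\le2$. Summing the identities
$$\Phi_{j+1}(x^{j+1})-\Phi_j(x^j)=\log r_j-P(j,j+1)$$
yields
$$P(m,k)=E(m,k)+\sum_{j=m}^{k-1}P(j,j+1).$$
Finally, $s_j(x^k)/r_j\le2N$ by Lemma 3.1 ii), because $x^k\in Q_{j+1}$. Hence (3.2) holds. □

For the rest of this section $F$ is monotone. The next lemma reduces the problem to estimating $\Delta_K$.

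**Lemma 3.3.** *We have $\operatorname{gap}(\bar x^K)\le R_K\le2N\Delta_K$.*

*Proof.* For $y\in C$ and $w\in F(y)$, monotonicity gives $\langle w,x^j-y\rangle\le s_j(y)$. Averaging proves the first inequality. By Lemma 3.1 i), $R_K\le5N/(4W(0,K))$. Some $j\ge0$ satisfies $s_j(x^K)\le\Delta_K$, so $W(0,K)\ge3/(4\Delta_K)$. □

In the next three lemmas we scale $F$ so that $V=1$. We fix an integer $M\ge p^2$, larger than a suitable absolute constant, and set
$$T:=M^{29},\quad K:=MT,\quad L:=\tfrac15\log^2M,\quad \varepsilon:=e^{-L},\quad \Lambda:=\log(2N/\varepsilon).$$
Then $N\le2M^{30}$, $3\le\Lambda=O(\log^2M)$ and $(p+3)\Lambda\le T$. Aiming at a contradiction, we suppose that
$$\Delta_K\ge\varepsilon.\tag{3.3}$$

Let $z^*$ attain $\Delta_K$. By (1.1), $Q_K\supseteq(1-\varepsilon)z^*+\varepsilon C$. Thus
$$\omega_j(K)\ge\varepsilon\quad(j\ge0),\qquad \omega_l(K)\ge\varepsilon\,\omega_l(0)\quad(l<0).\tag{3.4}$$
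Lemma 3.1 ii) gives $s_j(x^k)\ge\omega_j(K)/(2N)$ for $j<k$, and (1.1) gives $r_j\le1$. Consequently
$$\log\frac{s_j(x^k)}{r_j}\ge-\Lambda\quad(0\le j<k),\qquad P(0,k)\le p\Lambda.\tag{3.5}$$

Divide the cuts into the blocks $I_a:=\{aT,\dots,(a+1)T-1\}$, $a=0,\dots,M-1$. The residual of a block is
$$\delta_a:=\max_{x\in Q_{aT}}\min_{i\in I_a}s_i(x)\in[\varepsilon,1].$$
The matrices
$$H_k:=\sum_{l<k}\frac{\nabla s_l\nabla s_l^{\top}}{\omega_l(k)^2}$$
are positive definite, since $C$ is bounded, and they are nondecreasing in $k$. Call $a\in\{1,\dots,M-1\}$ *regular* if $\det H_{(a+1)T}\le e\det H_{(a-1)T}$. The other elements of $\{1,\dots,M\}$ are *irregular*.

**Lemma 3.4.** *At most $7n\Lambda$ indices are irregular. If $a$ is regular, $I\subseteq I_{a-1}$ has $t\ge1$ elements, and $y\in\operatorname{conv}\{x^i\mid i\in I_a\}$, then*
$$\sum_{l\in I}\log\frac{s_l(y)}{r_l}\ge t\log\frac{t^{3/2}}{14nN}.\tag{3.6}$$

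*Proof.* Suppose $d^\top H_0d\le1$, and let $z^0$ be the centroid of $C$. By (2.4), $z^0\pm d/(n+1)\in C$, so $|\langle w^j,d\rangle|\le n$. With (3.4) this gives $H_K\preceq(1+Kn^2)\varepsilon^{-2}H_0$. Hence
$$\log(\det H_K/\det H_0)\le3n\Lambda.$$
Each block occurs in at most two regularity tests. So at most $6n\Lambda+1\le7n\Lambda$ indices are irregular.

Let $a$ be regular, and put $H:=H_{(a+1)T}$ and $H':=H_{(a-1)T}$. The eigenvalues $\mu_1,\dots,\mu_n$ of $H'^{-1}H$ are at least $1$ and have product at most $e$. Thus
$$H\preceq eH',\qquad \operatorname{tr}H^{-1}(H-H')=\sum_i(1-1/\mu_i)\le\sum_i\log\mu_i\le1.$$
Let $l\in I_{a-1}$. Both $x^l$ and $x^{l+1}$ lie in $Q_l$, so Lemma 3.1 iii) gives $\|x^{l+1}-x^l\|_{H_l}\le2$. Therefore
$$r_l^2\le4\|w^l\|_{H_l^{-1}}^2\le4e\|w^l\|_{H^{-1}}^2.$$
The terms of $H$ with indices in $I_{a-1}$ have sum $\preceq H-H'$. It follows that
$$\sum_{l\in I_{a-1}}\frac{r_l^2}{\omega_l((a+1)T)^2}\le4e.$$

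Let $z$ be the centroid of $Q_{(a+1)T}$ and let $i\in I_a$. By (2.4) and Lemma 3.1 ii),
$$\sum_{l\in I}\frac{r_l^2}{s_l(z)^2}\le49n^2,\qquad \sum_{l\in I}\frac{s_l(z)}{s_l(x^i)}\le2N.$$
The inequality of arithmetic and geometric means, applied to both sums, proves (3.6) for $y=x^i$. The general case follows by concavity. □

Later cuts may destroy the slack found in (3.6). Our first use of (2.3) shows that this requires large multipliers. Put
$$\gamma:=\log\frac{T^{5/2}}{28nN^2}\le\Lambda .$$

**Lemma 3.5.** *Let $a$ be regular, let $I\subseteq I_{a-1}$ have $t\ge1$ elements, and let $aT\le k\le K$. Then*
$$\sum_{l\in I}\log\frac{s_l(x^k)}{r_l}\ge t\Big[\gamma-\log\Big(1+\frac{\delta_aW(aT,k)}N\Big)\Big]-\frac52\,t\log\frac Tt.$$
*The quantity $\frac52t\log(T/t)$ vanishes for $t=T$ and never exceeds $T$.*

*Proof.* By the minimax theorem, there are convex weights $\kappa_i$, $i\in I_a$, such that $\sum_i\kappa_is_i\le\delta_a$ on $Q_{aT}$. Put $y:=\sum_i\kappa_ix^i\in Q_{aT}$. For $aT\le j<k$ we have $x^j\in Q_{aT}$, so (2.3) gives
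$$s_j(y)=\sum_i\kappa_is_j(x^i)\ge-\sum_i\kappa_is_i(x^j)\ge-\delta_a.$$
Lemma 3.1 i), applied at $y$, yields
$$\sum_{l<aT}\pi_l^ks_l(y)\le\tfrac54N+\delta_aW(aT,k).$$
All terms on the left are nonnegative. Hence
$$\sum_{l\in I}\frac{s_l(y)}{s_l(x^k)}\le2N\Big(1+\frac{\delta_aW(aT,k)}N\Big).$$
Apply the inequality of the means and combine with (3.6). The last assertion follows from $t\log(T/t)\le T/e$. □

Our second use of (2.3) extends each block backwards to an interval on which $E$ is small, while keeping the multipliers under control.

**Lemma 3.6.** *Let $0\le a<M$ and $k=(a+1)T$. There is an integer $m$ with $0\le m\le aT$ such that*
$$W(m,k)\le\frac{5M^3N}{\delta_a},\qquad E(m,k)\le(k-m)\Big(4+\frac14\log N\Big).\tag{3.7}$$

*Proof.* For $1\le t\le k$, put
$$W_t:=W(k-t,k),\qquad U_t:=\sum_{u=1}^{t-1}W_u=\sum_{i=k-t}^{k-1}\big(i-(k-t)\big)\pi_i^k.$$
Applying Lemma 3.1 i) at a point attaining $\delta_a$ gives $W_T\le5N/(4\delta_a)$.

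Let $t$ be the least element of $\{T+1,\dots,k\}$ with $U_t\le tW_t/4$. If there is none, let $t:=k+1$. Set $m:=k-t+1$.

For $T<u<t$ we have $W_u<4U_u/u$, and so $U_u+W_u\le(1+1/u)^4U_u$. Starting from $U_{T+1}\le TW_T$, induction gives
$$U_u\le TW_T(u/T)^4,\qquad W_u\le4(u/T)^3W_T\le4M^3W_T\qquad(T<u<t).$$
The last bound also holds for $u=T$. Taking $u=t-1$ proves the first part of (3.7).

*Case 1.* $t=k+1$. Then $m=0$. By (3.2) and (3.5), $E(0,k)\le p\Lambda+k/16\le2k$.

*Case 2.* $t\le k$. Put $m':=k-t=m-1$, and define
$$\kappa_i:=\pi_i^k/W_t\quad(m'\le i<k),\qquad y:=\sum_i\kappa_ix^i\in\operatorname{int}Q_{m'}.$$
The centers and the cuts now carry the same weights, so (2.3) gives
$$\sum_{j=m'}^{k-1}\pi_j^ks_j(y)=W_t\sum_{i,j}\kappa_i\kappa_js_j(x^i)\ge0.$$
Hence $\Phi_{m'}(y)-\Phi_{m'}(x^k)\le\frac{21}{16}t$ by (3.1). On the other hand, concavity, (3.2) and the choice of $t$ give
$$\Phi_{m'}(x^{m'})-\Phi_{m'}(y)\le\sum_i\kappa_iP(m',i)\le(2+\log2N)\frac{U_t}{W_t}\le\frac t4(2+\log2N).$$
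Adding these bounds and using (3.2) again, we obtain $E(m',k)\le t(3+\frac14\log N)$. The term with index $m'$ is at least $-\Lambda$ by (3.5). Removing it leaves
$$E(m,k)\le(k-m)\Big(3+\frac14\log N\Big)+3\Lambda.$$
Since $3\Lambda\le T\le k-m$, this proves (3.7). □

**Theorem 3.7 (Convergence theorem).** *There is an absolute constant $K_0$ with the following property. Let $C$ be a bounded polyhedron with nonempty interior, given by $p$ inequalities as in Section 1. Let $F$ be monotone and satisfy (1.1). If Algorithm 2.3 makes $K\ge\max\{K_0,p^{60}\}$ cuts, then*
$$\operatorname{gap}(\bar x^K)\le R_K\le V\exp\Big(-\frac{\log^2K}{5000}\Big).$$

*Proof.* We first show that (3.3) is impossible for large $M$. Put
$$h_a:=\log(1/\delta_a)\in[0,L],\qquad \nu(\theta):=\#\{a\in\{0,\dots,M-1\}\mid h_a\le\theta\}.$$
Then $\nu(L)=M$ and $\sum_a(\theta-h_a)_+=\int_0^\theta\nu$.

Fix $\theta\in[0,L]$. For each $a$ with $h_a\le\theta$, Lemma 3.6 provides an interval of indices $[m,k)\supseteq I_a$. The union of these intervals has at least $T\nu(\theta)$ elements. Take a minimal subfamily with the same union and order it by left endpoints. Its odd members are pairwise disjoint, and so are its even members. Thus there is a disjoint subfamily $\mathcal J$ of total length
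$$S\ge T\nu(\theta)/2.$$
Each $[m,k)\in\mathcal J$ satisfies $W(m,k)\le5M^3Ne^\theta$, and
$$\sum_{[m,k)\in\mathcal J}E(m,k)\le S\Big(4+\frac14\log N\Big).\tag{3.8}$$

We now bound the same sum from below. Split each $[m,k)\in\mathcal J$ into its nonempty intersections with the blocks $I_{a-1}$, $1\le a\le M$. For such a piece we have $m<aT\le k$.

If $a$ is regular, we apply Lemma 3.5, noting that
$$\log\Big(1+\frac{\delta_aW(aT,k)}N\Big)\le\log(6M^3)+(\theta-h_a)_+ .$$
Only the first piece of an interval can be an incomplete block, and each interval has length at least $T$. So the corrections $\frac52t\log(T/t)$ have sum at most $S$.

If $a$ is irregular, then by (3.5) each term is at least $-\Lambda\ge\gamma-\log(6M^3)-2\Lambda$. There are at most $7n\Lambda T$ such terms, since the intervals are disjoint. Altogether,
$$\sum_{[m,k)\in\mathcal J}E(m,k)\ge S\big(\gamma-\log(6M^3)-1\big)-T\int_0^\theta\nu-14n\Lambda^2T.\tag{3.9}$$

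From $T=M^{29}$, $N\le2M^{30}$ and $n\le M^{1/2}$, we get for large $M$
$$\gamma-\log(6M^3)-5-\frac14\log N\ge\Big(12-3-\frac{15}2\Big)\log M-O(1)\ge\log M.$$
Comparing (3.8) with (3.9) therefore gives
$$\nu(\theta)\le\frac2{\log M}\Big(14n\Lambda^2+\int_0^\theta\nu\Big)\quad\forall\theta\in[0,L].$$
By Gronwall's inequality,
$$M=\nu(L)\le\frac{28n\Lambda^2}{\log M}\exp\Big(\frac{2L}{\log M}\Big)=O\big(M^{9/10}\log^3M\big).$$
This is false for large $M$. Hence $\Delta_{M^{30}}\le V\exp(-\frac15\log^2M)$ whenever $M\ge p^2$ exceeds an absolute constant.

For general $K\ge p^{60}$, take $M:=\lfloor K^{1/30}\rfloor\ge p^2$. Since $\Delta_K$ is nonincreasing in $K$, Lemma 3.3 gives
$$R_K\le4KV\exp\Big(-\frac15\log^2M\Big)=V\exp\Big(-(1-o(1))\frac{\log^2K}{4500}\Big).$$
The term $o(1)$ depends only on $K$, and the theorem follows. □

## 4. Sharpness of the convergence rate

In this section the centers are exact, so $s_l(x^k)\ge\omega_l(k)/N$ for $l<k$. Both constructions rest on the fact that many new cuts are needed to bring the center close to many old hyperplanes.

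**Lemma 4.1.** *Let $N\ge17$, $q>2$ and $m\le k\le K$. If $d$ of the indices $l<m$ satisfy $s_l(x^k)\le6N^{-q}\omega_l(m)$, then $k-m\ge(q-2)d/2$.*

*Proof.* For these indices, $\rho_l:=s_l(x^k)/s_l(x^m)\le6N^{1-q}$. Thus $\varphi(\rho_l)\ge-1-\log\rho_l\ge(q-2)\log N$. By (2.2) and (3.2),
$$d(q-2)\log N\le P(m,k)\le2(k-m)\log N.\qquad\square$$

**Theorem 4.2.** *Let $n\ge3$, $C=[-1,1]^n$ and $K\ge100$. There is an upper semicontinuous monotone mapping $F$, with nonempty compact convex values and satisfying (1.1) with $V=1$, for which some run of Algorithm 2.3 with exact centers satisfies*
$$\operatorname{gap}(x)\ge\exp(-200\log^2K)\quad\forall x\in\operatorname{conv}\{x^0,\dots,x^K\}.$$
*Every such $x$ is at distance at least $1$ from every solution of (MVI).*

*Proof.* We first construct $K$ cuts in the square $[-1,1]^2$. Put $N:=K+4$ and $\tau:=N^{-14}$.

*The cuts.* They are made in phases $g=1,2,\dots$. A phase starts at an index $m$ with a marked point $v\in Q_m$. For the first phase, $v$ is chosen below.

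Let $S$ be a triangle of largest area in $Q_m$. Then $Q_m$ lies in the triangle whose side midpoints are the vertices of $S$. Let $|\cdot|_g$ be the Euclidean norm in which $S$ is equilateral with unit sides, and let $\alpha_g$ be the area of $Q_m$. Thus $Q_m$ has $|\cdot|_g$-diameter at most $2$, and $S$ has area at least $\alpha_g/4$. Put
$$S_g:=v+\tau(S-v)\subseteq Q_m.$$

The phase continues as long as $|x^j-v|_g>3\tau$. In that case $x^j$ is at $|\cdot|_g$-distance more than $\tau$ from $S_g$. Choose a vertex $v^j$ of $S_g$ such that
$$\hat s_j(x):=\det(v^j-x^j,\,x-x^j)\ge0\quad\forall x\in S_g,$$
and make the cut $\hat s_j\ge0$. This is the oriented tangent familiar from outer billiards. When the phase ends, some vertex of $S_g$ equals $v^j$ for at least one third of its cuts. That vertex is marked for the next phase.

For $g=1$, let $v$ be a point of $Q_0$ farthest from $x^0$ in the norm $|\cdot|_1$. The first phase is then nonempty. We stop after $K$ cuts in total.

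*The number of phases.* Suppose that phase $g\ge2$ starts at $m$ and ends at $k$. Let $l$ be a cut of phase $g-1$ passing through the marked point. The triangle $S$ has $|\cdot|_g$-width at least $1/2$ in every direction, and $|x^k-v|_g\le3\tau$. Hence $\hat s_l(x^k)\le6\tau\max_{Q_m}\hat s_l$.

By Lemma 4.1 with $q=14$, phase $g$ has at least twice as many cuts as phase $g-1$. So the number $G$ of phases containing a cut is at most $1+\log_2K$.

*Lower bounds for the slacks.* Throughout phase $g$, including its end, the current polygon contains $S_g$. Its area is therefore at least $\tau^2\alpha_g/4\ge N^{-29}\alpha_g$. We also have
$$\max_{Q_k}\hat s_j\ge\frac\tau2\operatorname{area}(Q_k)\qquad(0\le j<k).\tag{4.1}$$
Indeed, both sides are multiplied by the same factor under an orientation-preserving linear change of coordinates. So we may use orthonormal coordinates for the norm of the phase containing $j$. There $Q_k$ has diameter at most $2$ and lies in a strip of width at most $\tau^{-1}\max_{Q_k}\hat s_j$. This proves (4.1).

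*Monotonicity.* For $j$ in phase $g$, put $s_j:=N^{-74g}\hat s_j$ and $w^j:=-\nabla s_j$. This scaling does not change the centers. If $i$ and $j$ belong to the same phase, expanding the determinants gives
$$\hat s_i(x^j)+\hat s_j(x^i)=\det(v^i-v^j,\,x^j-x^i)=\hat s_i(v^j)+\hat s_j(v^i)\ge0.$$
Now let $j$ belong to phase $g$ and $k$ to phase $g+t$, with $t\ge1$. By (4.1),
$$\hat s_j(x^k)\ge\frac{\tau}{2N}N^{-29(t+1)}\alpha_g\ge2N^{-74t}\alpha_g.$$
Also $\hat s_k(x^j)\ge-2\alpha_g$, because this number is twice the signed area of a triangle in the initial polygon of phase $g$. Hence $s_j(x^k)+s_k(x^j)\ge0$. So the pairs $(x^j,w^j)$ form a monotone set.

*The mapping.* Let $z$ be the centroid of $Q_K$. By (2.4) and (4.1),
$$s_j(z)\ge\eta:=N^{-103G-15}\ge\exp(-200\log^2K)\qquad(0\le j<K).$$
Embed the plane in $\mathbb R^n$ by adding zero coordinates. The barrier of the cube is separable, so the points $x^j$ remain the exact centers. Add the pair $(y,w):=(z+e_3,-\eta e_3)$. The set stays monotone, because
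$$\langle w^j-w,x^j-y\rangle=s_j(z)-\eta\ge0.$$

Let $B:=\operatorname{conv}\{w,w^0,\dots,w^{K-1}\}$. The theorem of Debrunner and Flor [8] states that, for a compact convex set $B$, a monotone set $\Gamma\subseteq\mathbb R^n\times B$ and a point $x$, there is $w'\in B$ such that $\Gamma\cup\{(x,w')\}$ is monotone. Take a maximal monotone subset of $C\times B$ containing our pairs. By that theorem it is the graph of a mapping $F$ with nonempty values on $C$.

By maximality the graph is closed and the values are convex. Since $B$ is compact, $F$ is upper semicontinuous. The vectors in $B$ are supported on three coordinates and have norm at most $3N^{-74}$, so (1.1) holds with $V=1$.

Every $x$ in the convex hull of the centers has $x_3=0$. Hence $\operatorname{gap}(x)\ge\langle w,x-y\rangle=\eta$. Every solution $x^*$ satisfies $\langle w,y-x^*\rangle\ge0$ by monotonicity, which forces $x_3^*=1$. □

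Pseudomonotone mappings are generalized monotone in the sense of [3]. For them the residual estimate of Theorem 3.7 is false.

**Proposition 4.3.** *Let $K\ge100$, $n=\lceil\log_2K\rceil+2$ and $C=[0,1]^n$. There is an upper semicontinuous pseudomonotone mapping $F$, with nonempty compact convex values and satisfying (1.1) with $V=1$, for which some run with exact centers has $R_K\ge\Delta_K\ge K^{-13}$.*

*Proof.* Let $N:=K+2n\le\frac65K$ and $\tau:=N^{-6}$. Phase $g$ lasts as long as $x_g^j>\tau$, and uses the central cuts
$$s_j(x):=\frac{\tau^2+t_jx_{g+1}-x_g}{1+t_j},\qquad t_j:=\frac{x_g^j-\tau^2}{x_{g+1}^j}\ge\frac\tau2.$$
The first phase is nonempty, since $x_1^0=\frac12$.

Suppose that phase $g+1$ starts at $m$ and ends at $k$. Then $e_{g+1}\in Q_m$ and $x_{g+1}^k\le\tau$. So every cut $l$ of phase $g$ satisfies
$$s_l(x^k)\le\frac{3\tau t_l}{1+t_l}\le3\tau\,\omega_l(m).$$
By Lemma 4.1 with $q=6$, the lengths of completed phases at least double. Thus $K$ cuts use at most $1+\log_2K$ phases, and $n$ coordinates suffice. At the point $\frac{\tau^2}2(1,\dots,1)$, every cut has slack $\tau^2/2\ge K^{-13}$.

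It remains to define $F$. The vectors $w^j:=-\nabla s_j$ have $\ell_1$-norm $1$, so $|s_j|\le1$ on $C$. Choose $\sigma\in(0,1]$ with $s_i(x^j)\ge\sigma$ for all $0\le i<j<K$, and put
$$f(x):=\max_{0\le j<K}(\sigma/2)^j\big(\sigma-s_j(x)\big),$$
$$F(x):=\operatorname{conv}\{w^j\mid j\text{ attains this maximum at }x\}.$$
At $x^j$, the terms with $i<j$ are nonpositive, and those with $i>j$ are at most $\sigma(\sigma/2)^j$. Hence $w^j\in F(x^j)$.

The mapping $F$ is upper semicontinuous and satisfies (1.1) with $V=1$. Each element of $F(x)$ is a positive multiple of a subgradient of the convex function $f$ at $x$. If $\langle w',x-x'\rangle\ge0$ with $w'\in F(x')$, then $f(x)\ge f(x')$. Therefore $\langle w,x-x'\rangle\ge0$ for all $w\in F(x)$, and $F$ is pseudomonotone. □

Here $p=2n=O(\log K)$, so the condition $K\ge p^{60}$ of Theorem 3.7 holds for large $K$.

## 5. Applications to variational inequalities

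**Corollary 5.1.** *Let $C$ and $F$ be as in Theorem 3.7, and suppose that Algorithm 2.3 does not stop at a solution. Let $0<\varepsilon<V$ and*
$$K\ge\max\Big\{K_0,\ p^{60},\ \exp\big(71\sqrt{\log(V/\varepsilon)}\big)\Big\}.$$
*Then $\operatorname{gap}(\bar x^K)\le\varepsilon$, and the following hold.*

i) *If $F$ is strongly monotone with modulus $\mu>0$ and $x^*$ solves (MVI), then $\|\bar x^K-x^*\|^2\le\varepsilon/\mu$.*

ii) *If $C=C_1\times C_2$ and $F=\partial_uf\times\partial_v(-f)$ for a finite convex-concave function $f(u,v)$ on $\mathbb R^n$, then $\bar x^K=(\bar u,\bar v)$ satisfies*
$$\max_{v\in C_2}f(\bar u,v)-\min_{u\in C_1}f(u,\bar v)\le\varepsilon.$$

iii) *If $F$ is upper semicontinuous with compact convex values, then every accumulation point of the sequence $\{\bar x^k\}$ solves (MVI).*

*Proof.* Since $71^2>5000$, Theorem 3.7 gives $R_K\le\varepsilon$.

i) We have $s_j(x^*)\ge\mu\|x^j-x^*\|^2$. Average with the weights $\lambda_j$ and use convexity.

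ii) Write $x^j=(u^j,v^j)$. The subgradient inequalities give $f(u^j,v)-f(u,v^j)\le s_j(u,v)$. Average in the same way.

iii) The gap is lower semicontinuous, so an accumulation point $\bar x$ has $\operatorname{gap}(\bar x)\le0$. Fix $y\in C$. For $0<t\le1$, every $w_t\in F(\bar x+t(y-\bar x))$ then satisfies $\langle w_t,y-\bar x\rangle\ge0$. Letting $t\to0$ gives $\max_{w\in F(\bar x)}\langle w,y-\bar x\rangle\ge0$. By the minimax theorem, a single $w\in F(\bar x)$ works for all $y\in C$. □
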